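\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Shadows from a Backward Pass: Order-Optimal Variance for Unbiased Random Directional Derivatives of Black-Box Quantum Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Shadow Descent (\texttt{SSD}) trains a Parametrized Quantum Circuit (PQC) with $d$ parameters from exactly unbiased estimates of the derivative along a Gaussian direction. We ask how small the variance of such an estimate, averaged over the direction, can be. Known estimators have variance of order $d^2$ per execution. We consider noiseless circuits on any number of qubits, with Pauli rotations, a Pauli observable, and black-box input state and fixed gates. The answer depends on whether the circuit can be run backwards. Without inverse gates, the optimal worst-case variance per copy of the input is $(1+o(1))\,d^2/2\pi$, even with quantum memory and collective measurements. With one backward pass, it is $\Theta(d)$. Our estimator is exactly unbiased for every direction and uses at most two ancillary qubits on average, although its constant is large. It improves the shot-count guarantee of \texttt{SSD} by a factor of order $d$. We also show that a single forward pass with relative bias $\delta\le1/8$ has optimal mean-squared error $\Theta(d\min\{d,\log(1/\delta)\})$.
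\end{abstract}

\section{Introduction}\label{sec:intro}
The Parameter-Shift Rule (PSR) \cite{mitarai,psr} gives unbiased gradients of a PQC, but uses two circuits per parameter. Methods such as SPSA \cite{spsa} differentiate along one random direction, and accept the bias of a finite difference. Pramanik and Chandra \cite{ssd} combined the two advantages. Their Inner Product Circuit (\texttt{IPC}) returns an unbiased estimate of a directional derivative, or \emph{shadow} of the gradient, and their \texttt{SSD} algorithm descends along these shadows. The variance of a shadow enters their convergence theorem as a given constant. In this paper, we determine how small that variance can be made.

Section \ref{sec:setting} fixes the model, Section \ref{sec:contributions} lists the results, and Section \ref{sec:motivation} reviews the existing estimators. Section \ref{sec:echo} constructs the estimator with a backward pass, and Section \ref{sec:forward} determines what is possible without one. We return to \texttt{SSD} in Section \ref{sec:ssd} and discuss limitations in Section \ref{sec:conclusions}.

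\subsection{Problem-Setting and Assumptions}\label{sec:setting}
The objective is $f(\theta)=\braket{\psi(\theta)|H|\psi(\theta)}$, where $d\ge2$ and
\[
\ket{\psi(\theta)}=\U(\theta)\ket{\iota},\qquad \U(\theta)=V_dU_d(\theta_d)\cdots V_1U_1(\theta_1),\qquad U_j(x)=e^{-ix\sigma_j/2}.
\]
The shadow along $v\in\mathbb{R}^d$ is $D_v=\ip{\nabla f(\theta)}{v}$. Unmarked norms of vectors are Euclidean.

\begin{assumption}\label{as:pauli}
The $\sigma_j$ and $H$ are Pauli strings, the $V_j$ are arbitrary unitaries, and all operations are noiseless.
\end{assumption}

\begin{assumption}\label{as:access}
An estimator knows $\theta$, $v$, $H$ and the $\sigma_j$, while $\ket\iota$ and the $V_j$ are black boxes. It receives $N$ copies of $\ket\iota$, which we count as $N$ executions. It calls each $V_j$, possibly with a control, at most $Q$ times and in any order. Between calls it applies arbitrary unitaries to the copies and a finite workspace. It outputs the result of measuring an observable. All its choices may be randomized. The numbers $N,Q\ge1$ do not depend on $v$ or on the number of qubits.
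\end{assumption}
\noindent We call such an estimator \emph{forward}. An estimator \emph{with inverses} may also call each $V_j^\dagger$ up to $Q$ times. Intermediate measurements are covered, since they can be deferred.

\begin{definition}
The relative bias $\delta$ and the mean-squared error $\eta^2$ of an estimator $\hat D_v$ are given by
\[
\delta^2d=\sup\ \E_v\big(\E[\hat D_v\mid v]-D_v\big)^2,\qquad \eta^2=\sup\ \E\big(\hat D_v-D_v\big)^2 .
\]
Here $v\sim\mathcal N(0,I)$, and the suprema are over $\theta$ and all circuits with $d$ parameters on any number of qubits. The estimator is unbiased if $\E[\hat D_v\mid v]=D_v$ for all $v$, $\theta$ and circuits, in which case $\eta^2$ is its variance.
\end{definition}

\section{Main Contributions}\label{sec:contributions}
All results hold under Assumptions \ref{as:pauli} and \ref{as:access}.

First, we construct the Echo Shadow Circuit (\texttt{ESC}, Algorithm \ref{alg:esc}), which runs the PQC once forwards and once backwards. It is unbiased and has $\eta^2=\Or(d)$ (Theorem \ref{th:echo}). It uses $\Or(\sqrt{\log d})$ ancillary qubits in the worst case, and at most two on average. Every unbiased estimator has $N\eta^2\ge d$ (Proposition \ref{prop:floor}), so this order is optimal.

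Next, we prove that the backward pass is necessary. Every unbiased forward estimator has $N\eta^2\ge d^2/2\pi$, however large $Q$ is (Theorem \ref{th:lower}). A single forward pass attains this bound asymptotically. If that pass may have relative bias $\delta\le1/8$, the optimal $\eta^2$ is $\Theta(d\min\{d,\log(1/\delta)\})$ (Theorem \ref{th:forward}).

Finally, \texttt{SSD} with the \texttt{ESC} reaches an $\varepsilon$-stationary point of an $L$-smooth objective with $\Or(Ld^2/\varepsilon^4)$ shots (Theorem \ref{th:ssd}).

\section{Motivation}\label{sec:motivation}
The noise term in Theorem 1 of \cite{ssd} calls for order $Ld\eta^2/\varepsilon^4$ iterations. The \texttt{IPC} estimates $D_v$ by $\frac d2(\hat D_+-\hat D_-)$, where $\hat D_\pm$ come from two independent executions and have means $D_\pm=\frac1d\sum_jv_jf(\theta\pm\frac\pi2e_j)$. Its variance grows quickly with $d$.

\begin{proposition}\label{prop:ipc}
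With one shot for each of $\hat D_\pm$, the \texttt{IPC} has $d(d-1)/2\le\eta^2\le d^2/2$.
\end{proposition}
\begin{proof}
The index register is prepared in a uniform superposition, used only as a control, and measured in the computational basis. Each shot therefore equals $\pm v_j$ for a uniform $j$. The variance given $v$ is $\frac d2\|v\|^2-\frac{d^2}4(D_+^2+D_-^2)$, and $\E_vD_\pm^2\le1/d$.
\end{proof}

Counted in shots, the guarantee for \texttt{SSD} is thus $\Or(Ld^3/\varepsilon^4)$. The other known unbiased estimators have the same order of variance. Preti et al.\ \cite{preti} find a quadratic dependence on $d$ for forward derivatives built from a Linear Combination of Unitaries (LCU). The function $t\mapsto f(\theta+tv)$ has bandwidth $\|v\|_1$, so the optimal shift rules for band-limited functions \cite{theis,banchi} have second moment $\|v\|_1^2\approx2d^2/\pi$. Coyle et al.\ \cite{coyle} observe that all known exact methods pay a factor of order $d$, and they use finite differences instead. Their Cram\'er--Rao bound concerns the full gradient, estimated from noisy values of $f$.

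The signal is much smaller than these variances, since $\E_vD_v^2=\|\nabla f\|^2\le d$. The terms of $\sum_jv_j\partial_jf$ cancel because their signs are random. We want the shot-noise to cancel in the same way, without introducing any bias.

\section{Estimating Directional Derivatives with a Backward Pass}\label{sec:echo}
\subsection{Reduction to a sum of generators}
Fix $\theta$ and write $\psi=\psi(\theta)$. Let $A_j$ be $\sigma_j$ moved to the end of the circuit, that is, $A_j=C_j\sigma_jC_j^\dagger$ with $C_j=V_dU_d(\theta_d)\cdots V_jU_j(\theta_j)$. Put $G=\sum_jv_jA_j$. Then
\begin{equation}\label{eq:shift}
\U(\theta+u)=e^{-iu_dA_d/2}\cdots e^{-iu_1A_1/2}\,\U(\theta),\qquad D_v=\Im\braket{\psi|HG|\psi}.
\end{equation}
For a uniform sign $b$, let $\phi=e^{ib\pi H/4}\psi=(\psi+ibH\psi)/\sqrt2$. Expanding gives
\begin{equation}\label{eq:reverse}
D_v=\E_b\big[\,b\braket{\phi|G|\phi}\big].
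\end{equation}
This exchange of the generator and the observable is the reversed test of Li et al.\ \cite{li}, who use it to measure commuting generators together. Our $A_j$ do not commute, and a backward pass meets each of them only once, in the order $d,\dots,1$.

Let $P_j^\pm=(I\pm A_j)/2$. For a \emph{history} $k\in\{\pm1\}^d$, let $\phi_k=P_1^{k_1}\cdots P_d^{k_d}\phi$. By \eqref{eq:shift},
\begin{equation}\label{eq:hist}
\U(\theta+u)^\dagger\phi=\U(\theta)^\dagger\sum_ke^{i\ip uk/2}\phi_k .
\end{equation}
For a function $F$ of two histories, write $[F]=\sum_{l,k}F(l,k)\braket{\phi_l|\phi_k}$. For example, $[k_j]=\braket{\phi|A_j|\phi}$. The $\phi_k$ need not be orthogonal, but the next two facts take the place of orthogonality.

\begin{lemma}\label{lem:causal}
If $F(l,k)$ depends only on coordinates with index at least $j$, then $[k_jF]=[l_jF]$.
\end{lemma}
\begin{proof}
Summing over the coordinates below $j$ removes their projectors. Each remaining term contains $P_j^{l_j}P_j^{k_j}$, which vanishes unless $l_j=k_j$.
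\end{proof}

\begin{lemma}\label{lem:signs}
Let $F$ map $\{\pm1\}^d$ into a Hilbert space, let $\epsilon\in\{\pm1\}^d$ be uniform, and let $\epsilon k$ be the entrywise product. Then $\E_\epsilon\|\sum_kF(\epsilon k)\otimes\phi_k\|^2=\E_\epsilon\|F(\epsilon)\|^2$. This holds for any unit vector $\phi$ and any fixed order of the projectors.
\end{lemma}
\begin{proof}
Write $F(k)=\sum_{S\subseteq[d]}\hat F_S\prod_{j\in S}k_j$. The sum over $k$ equals $\sum_S(\prod_{j\in S}\epsilon_j)\hat F_S\otimes A_S\phi$, where $A_S$ is the ordered product of the $A_j$ with $j\in S$. Since $A_S$ is unitary, both sides equal $\sum_S\|\hat F_S\|^2$.
\end{proof}

\subsection{The Echo Shadow Circuit}
By scaling, assume $\|v\|=1$. Cut $[0,1)$ into consecutive intervals $I_d,I_{d-1},\dots,I_1$, from left to right, with $|I_j|=v_j^2$. Define a path from $0$ to $v$ by $v(\tau)_j=v_j|I_j\cap[0,\tau]|/|I_j|$, with $v(\tau)_j=0$ if $v_j=0$. Inside $I_j$, the vector $v(\tau)$ is supported on indices at least $j$, and $v'(\tau)=e_j/v_j$. Also,
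\begin{equation}\label{eq:path}
\|v(\tau)-v(t)\|^2=\sum_{j:\,v_j\ne0}\frac{|I_j\cap[t,\tau]|^2}{|I_j|}\le\tau-t\qquad(t\le\tau).
\end{equation}

One ancillary qubit that controls a small shift along $v$ gives a biased estimate of $\braket{\phi|G|\phi}$. Each further qubit will correct the error left by the previous ones, using a higher frequency on a shorter piece of the path. The errors take the form of Riesz products \cite{zygmund}. The algorithm samples one of these corrections at random.

The design parameters are a top level $M\ge1$, frequencies $\omega_0,\dots,\omega_{M-1}>0$, positive integers $K_0\mid K_1\mid\dots\mid K_{M-1}$, and positive probabilities $p_0,\dots,p_M$.

\begin{algorithm}[ht]
\caption{Echo Shadow Circuit (\texttt{ESC})}\label{alg:esc}
\begin{algorithmic}[1]
\State \textbf{Inputs:} parameters $\theta$, unit vector $v$.
\State Draw a level $n$ with probability $p_n$, a uniform $t\in[0,1)$, and uniform signs $b,c$.
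\State Set $t_a=\lfloor K_at\rfloor/K_a$ for $0\le a<M$.
\If{$n<M$}
\State Draw $s\ge0$ with density $\omega_ne^{-\omega_ns}$.
\State Set $\tau=t_n+\frac{1+c}{2K_n}$, \ $u_n=\omega_n(v(\tau)-v(t_n))$, \ $\gamma=2cK_n/\omega_n$.
\Else
\State Find $j$ with $t\in I_j$. Set $s=0$, \ $\tau=t$, \ $u_n=\frac\pi2\operatorname{sgn}(v_j)e_j$, \ $\gamma=1/|v_j|$.
\EndIf
\State For $a<n$, set $u_a=\omega_a(v(\tau)-v(t_a))$, \ $\rho_a=e^{-\omega_as}$, \ $R_a=2\ket0(\bra0-\rho_a\bra1)$. Set $R_n=2\ket0\bra1$.
\State Prepare $\phi=e^{ib\pi H/4}\U(\theta)\ket\iota$, and ancillary qubits $0,\dots,n$ in the state $\ket+$.
\State Controlled on the ancillary state $\ket{y_0\cdots y_n}$, apply $\U\big(\theta+2\sum_a(-1)^ay_au_a\big)^\dagger$.\label{line:back}
\State Let $B=R_0\otimes R_1^\dagger\otimes R_2\otimes R_3^\dagger\otimes\cdots$ ($n+1$ factors). Measure $(B-B^\dagger)/2i$, with outcome $Y$.
\State \textbf{Output:} $\hat D_v=b\gamma Y/p_n$.
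\end{algorithmic}
\end{algorithm}

Line \ref{line:back} calls each $V_j^\dagger$ once, without a control, and adds at most $n+1$ singly-controlled rotations per parameter. The operator $B$ has the form $\ket\zeta\bra{\zeta'}$ for two product vectors whose last qubits are $\ket0$ and $\ket1$ in some order. Hence $B^2=0$, and the measurement takes $\Or(n+1)$ gates.

\begin{theorem}\label{th:echo}
The \texttt{ESC} is unbiased for every choice of design parameters. Fix any circuit, any $\theta$ and any magnitudes $|v_j|$, and let the signs of the $v_j$ be independent and uniform.
\begin{enumerate}
\item[(a)] For $M=2$, $K_0=K_1=1$, $\omega_0=\omega_1=d^{-1/4}$ and $p_n=1/3$, it uses at most three ancillary qubits, and $\E\hat D_v^2\le72\sqrt d\,\|v\|^2$.
\item[(b)] For $M=\lceil3\sqrt{\log_2d}\,\rceil$, $K_a=16^a$, $\omega_a=2^a$ and $p_n=2^{-\min\{n+1,M\}}$, it uses at most $M+1$ ancillary qubits, and at most two on average. Moreover, $\E\hat D_v^2\le C\|v\|^2$ for an absolute constant $C$. In particular, $\eta^2\le Cd$.
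\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:hist}, the measured state is, up to a unitary on the main register,
\begin{equation}\label{eq:state}
\Phi=\sum_k\Big(\bigotimes_{a=0}^n\chi_a(k)\Big)\otimes\phi_k,\qquad\chi_a(k)=\frac{\ket0+e^{i(-1)^a\ip{u_a}k}\ket1}{\sqrt2}.
\end{equation}
Let $k^{(a)}$ stand for $k$ when $a$ is even, and for $l$ when $a$ is odd. Computing $\braket{\Phi|B|\Phi}$ one qubit at a time shows that, given all the classical choices, $Y$ has mean
\begin{equation}\label{eq:mean}
\Im\Big[e^{i\ip{u_n}{k^{(n)}}}\prod_{a<n}\big(1-\rho_ae^{i\ip{u_a}{k^{(a)}}}\big)\Big].
\end{equation}

\emph{Unbiasedness.} Fix $v$ and $b$. For $\tau\in[0,1)$, let $\tau_a=\lfloor K_a\tau\rfloor/K_a$, and define
\[
E_a(\tau)=e^{i\omega_a\ip{v(\tau)-v(\tau_a)}{k^{(a)}}},\qquad r_n=\prod_{a<n}(1-E_a),\qquad\mathcal I_n=\int_0^1\big[\ip{v'(\tau)}k\,r_n(\tau)\big]\,d\tau .
\]
Then $\mathcal I_0=\sum_jv_j[k_j]=\braket{\phi|G|\phi}$.

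Let $n<M$, and fix one of the $K_n$ cells $[t_n,t_n+1/K_n)$. The grids are nested, so $\tau_0,\dots,\tau_n$ are constant on this cell. Extend $E_0,\dots,E_n$ continuously to its right endpoint. The average of \eqref{eq:mean} over $s$ is $\omega_n\Im[F(\tau)]$, where
\[
F=\int_0^\infty e^{-\omega_ns}E_n\prod_{a<n}(1-e^{-\omega_as}E_a)\,ds=\sum_{S\subseteq\{0,\dots,n\},\ n\in S}(-1)^{|S|-1}\,\frac{\prod_{a\in S}E_a}{\sum_{a\in S}\omega_a}.
\]
The function $F$ is continuous and piecewise smooth on the cell. Inside $I_j$, differentiating $\prod_{a\in S}E_a$ multiplies it by $i\sum_{a\in S}\omega_ak^{(a)}_j/v_j$. The $E_a$ depend only on coordinates with index at least $j$, so Lemma \ref{lem:causal} lets us replace each $l_j$ in this multiplier by $k_j$. The denominators then cancel:
\[
\frac{d}{d\tau}[F]=i\big[\ip{v'}k\,E_nr_n\big]=i\big[\ip{v'}k\,(r_n-r_{n+1})\big].
\]
Averaging over $c$ with weight $2c$ takes the difference between the endpoints of the cell. Averaging over $t$ with weight $K_n$ sums over the cells. Thus $\E[\gamma Y\mid n]=\Re(\mathcal I_n-\mathcal I_{n+1})$.

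For $n=M$, all $\rho_a$ equal $1$, and the first factor in \eqref{eq:mean} is $i\operatorname{sgn}(v_j)k_j^{(M)}$. Lemma \ref{lem:causal} gives $\E[\gamma Y\mid n=M]=\Re\,\mathcal I_M$. Summing over the levels, $\E[\gamma Y/p_n]=\mathcal I_0$. Now \eqref{eq:reverse} gives $\E\hat D_v=D_v$.

\emph{Second moment.} Write $v_j=\epsilon_j|v_j|$. The intervals $I_j$ and the variables $n,t,b,c,s,\gamma$ do not depend on $\epsilon$. The vector $\chi_a(k)$ depends on $\epsilon$ and $k$ only through $\epsilon k$. Since $B^2=0$, the mean of $Y^2$ is $\frac14(\|B\Phi\|^2+\|B^\dagger\Phi\|^2)$, and Lemma \ref{lem:signs} applies to both terms.

Let $\mathbf 1$ be the all-ones history. Put $z_a=\ip{u_a}{\mathbf 1}$ and $g_a=|1-\rho_ae^{iz_a}|$. For $a<n$,
\[
\|R_a\chi_a(\mathbf 1)\|^2=2g_a^2,\qquad\|R_a^\dagger\chi_a(\mathbf 1)\|^2=2(1+\rho_a^2)\le4,
\]
and for $a=n$ both squared norms equal $2$. Let $S_0$ and $S_1$ be the even and odd elements of $\{0,\dots,n-1\}$. Given $n,t,b,c$, we obtain
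\[
\E Y^2\le\frac12\sum_{\nu\in\{0,1\}}2^{2n-|S_\nu|}\ \E_{\epsilon,s}\prod_{a\in S_\nu}g_a^2 .
\]
Let $q_n$ be the supremum of the right side over $t$ and $c$, so that $q_0=1$. At level $M$ we have $\E_t\gamma^2\le d$. Therefore
\begin{equation}\label{eq:second}
\E\hat D_v^2\le\sum_{n<M}\frac{4K_n^2\,q_n}{\omega_n^2\,p_n}+\frac{d\,q_M}{p_M}.
\end{equation}
For $a<n$, the variable $z_a$ is a Rademacher sum, and its variance is at most $\omega_a^2/K_a$ by \eqref{eq:path}. Moreover,
\begin{equation}\label{eq:g}
g_a^2=(1-\rho_a)^2+2\rho_a(1-\cos z_a)\le(1-\rho_a)^2+\rho_az_a^2 .
\end{equation}

In case (a), \eqref{eq:g} gives $\E g_0^2\le1$ at level $1$, so $q_1\le3$. At level $2$ it gives $\E g_a^2\le1/\sqrt d$, so $q_2\le8/\sqrt d$. The right side of \eqref{eq:second} is at most $3(4+12+8)\sqrt d$.

In case (b), let $n\ge1$. By \eqref{eq:g}, $g_a\le\omega_as+|z_a|$. We have $\|s\|_{L^{2n}}=((2n)!)^{1/2n}/\omega_n\le2n2^{-n}$, and Khintchine's inequality gives $\|z_a\|_{L^{2n}}\le\sqrt{2n}\,2^{-a}$. Hence
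\[
\|g_a\|_{L^{2n}}\le4n\,2^{-\min\{a,\,n-a\}}.
\]
For either parity, $\sum_{a\in S_\nu}\min\{a,n-a\}=n^2/8+\Or(n)$. Since $|S_\nu|\le n$, H\"older's inequality yields
\[
q_n\le2^{-n^2/4+\Or(n\log(2n))},
\]
with absolute constants. The $n$th term of the sum in \eqref{eq:second} is $2^{7n+3}q_n$, so the sum is bounded independently of $M$. The last term is at most $2^{M^2/9+M}q_M$, which is also bounded. Finally, the mean number of ancillary qubits is $\sum_n(n+1)p_n\le2$.
\end{proof}

For an observable $\sum_ac_aH_a$ with Pauli strings $H_a$, one samples a term with probability $|c_a|/\|c\|_1$. This multiplies both bounds by $\|c\|_1^2$.

Our lower bounds use the pure-state Cram\'er--Rao inequality \cite{helstrom}. If a state $\Psi$ depends on a real parameter $\beta$, and a dot denotes the derivative at $\beta=0$, then the mean $\mu=\braket{\Psi|O|\Psi}$ of an observable $O$ satisfies
\begin{equation}\label{eq:cr}
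|\dot\mu|=2|\Re\braket{O\Psi|\dot\Psi}|\le2\|O\Psi\|\,\|\dot\Psi\| .
\end{equation}
In our applications $\mu$ is a trigonometric polynomial of bounded degree. Its derivative is then a fixed linear combination of finitely many values, so it commutes with averaging over the estimator's randomness.

\begin{proposition}\label{prop:floor}
Every unbiased estimator, with or without inverses, has $N\eta^2\ge d$.
\end{proposition}
\begin{proof}
Take one qubit with $\sigma_j=Z$, $V_j=I$, $H=X$, $\ket\iota=e^{-i\beta Z/2}\ket+$ and $\theta=0$. Then $D_v=-\sin\beta\sum_jv_j$, and the estimator's final state has $\|\dot\Psi\|^2=N/4$. By \eqref{eq:cr}, the variance given $v$ at $\beta=0$ is at least $(\sum_jv_j)^2/N$. Now average over $v$.
\end{proof}
\noindent When all $v_j$ are positive, this example forces variance $\|v\|_1^2/N$. The average over signs in Theorem \ref{th:echo} is therefore necessary.

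\section{Estimating Directional Derivatives without Inverses}\label{sec:forward}
\subsection{A lower bound}
\begin{theorem}\label{th:lower}
For every forward estimator and every integer $1\le m\le d$,
\[
\eta\sqrt N\ \ge\ m\sqrt{\lfloor d/m\rfloor/2\pi}\;-\;2^mQ\,\delta\sqrt d .
\]
In particular, every unbiased forward estimator has $N\eta^2\ge d^2/2\pi$.
\end{theorem}
\noindent We build a circuit with $2^m$ equally likely histories, and perturb the one best aligned with $v$. An unbiased estimator must respond to this perturbation. To keep it from steering the state towards that history, we hide the record of the history in a random subspace.

\paragraph{The circuit.} Split $[d]$ into $m$ consecutive blocks, each of size at least $\lfloor d/m\rfloor$. Let $\mathcal K\subseteq\{\pm1\}^d$ consist of the $2^m$ vectors that are constant on each block. Call $j\in\{0,\dots,d\}$ \emph{fresh} if a block starts at $j+1$. A letter is a triple $(j,b,c)$ with $b,c=\pm1$, and it is fresh if $j$ is. Let $\Sigma$ be the set of nonempty words of length at most $dQ+1$. Call a word \emph{short} if its length is at most $dQ$.

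On $\C^2\otimes\C^\Sigma$, let $\sigma_j=Z$ and $H=X$ act on the qubit, with $Z\ket b=b\ket b$. Let $\ket{\iota_0}=2^{-1/2}\sum_c\ket{c,(0,1,c)}$. For $j\in[d]$ and short $x$, let
\[
W_j\ket{b,x}=\begin{cases}2^{-1/2}\sum_c\ket{c,\,x(j,b,c)}&\text{if $j$ is fresh},\\ \ket{b,\,x(j,b,b)}&\text{otherwise}.\end{cases}
\]
These images have disjoint supports, so $W_j$ extends to a unitary. With input $\iota_0$ and fixed gates $W_j$, the output is
\[
\psi(\theta)=2^{-m/2}\sum_{k\in\mathcal K}e^{-i\ip\theta k/2}\ket{o_k},\qquad\ket{o_k}=W_d\ket{k_d,x_k},
\]
where $x_k=(0,1,k_1)(1,k_1,k_2)\cdots(d-1,k_{d-1},k_d)$.

Call a basis state \emph{consistent} if its qubit equals the last entry of its last letter. Each $W_j$ maps short words into the span of the consistent states, whereas $X$ maps consistent states to inconsistent ones. Thus $f\equiv0$, and the unit vector $\xi=iX\psi(0)$ is orthogonal to $W_d\ket{b,x}$ for all short $x$.

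For $l\in\mathcal K$, replace $W_d$ by $e^{\beta(\ket\xi\bra{o_l}-\ket{o_l}\bra\xi)}W_d$. On short words, $\dot W_d=\ket\xi\bra{l_d,x_l}$. Since $\mathcal K=-\mathcal K$, the overlap $\braket{\psi(\theta)|\psi(0)}$ is real, and so
\begin{equation}\label{eq:signal}
\dot f(\theta)=2^{1-m/2}\sin(\ip\theta l/2)\braket{\psi(\theta)|\psi(0)},\qquad\dot D_v=2^{-m/2}\ip vl\ \text{ at }\theta=0 .
\end{equation}

Finally, let $\kappa$ be a large power of two. Let $\Gamma$ be a $\kappa\times|\Sigma|$ matrix of independent circular complex Gaussians $\Gamma_{rx}$ of variance $1/\kappa$, and let $J=\Gamma(\Gamma^\dagger\Gamma)^{-1/2}$. This isometry acts on the word register. The estimator receives
\[
\ket\iota=J\ket{\iota_0},\qquad V_j=I+J(W_j-I)J^\dagger,\qquad\theta=0 .
\]
Since $V_jJ=JW_j$, the objective is unchanged.

\begin{lemma}\label{lem:fisher}
Fix $v$, $l$ and the random choices of a forward estimator. Its final state satisfies $\E_\Gamma\|\dot\Psi\|^2\le N2^{-m}+o(1)$ as $\kappa\to\infty$. The error term depends only on $\kappa,d,N,Q$.
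\end{lemma}
\noindent We treat the randomness of the oracle as a quantum register, following Zhandry \cite{zhandry}. Tang and Wright \cite{tang} used this method to separate forward from inverse queries in amplitude estimation. Orthogonality between the contributions of different forward queries is also used in \cite{wang}.

\begin{proof}
\emph{Step 1: passing to polynomials.} Regard states as vector-valued functions of $\Gamma$, with the $L^2$ norm. Let $\mathcal F_n$ be the space of polynomials of degree at most $n$ in the $\Gamma_{rx}$, without complex conjugates. Let $T:\C^\Sigma\otimes\mathcal F_{N-1}\to\C^\kappa\otimes\mathcal F_N$ be multiplication by $\Gamma$.

The matrix $\Gamma^\dagger\Gamma$ has fixed size and its entries are sample means. Hence $\E\|J-\Gamma\|^4\le\E\|I-\Gamma^\dagger\Gamma\|^4\to0$. Gaussian hypercontractivity \cite{janson} states that $\|F\|_{L^4}\le3^{N/2}\|F\|_{L^2}$ for polynomials of degree at most $N$, and Minkowski's inequality extends this to Hilbert-valued $F$. By H\"older's inequality, multiplication by $J-\Gamma$ or by its adjoint has norm $o(1)$ on such polynomials. As $J$ is an isometry, $\|T^\dagger T-I\|=o(1)$. So $S=T(T^\dagger T)^{-1/2}$ is an isometry within $o(1)$ of multiplication by $J$.

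For $F=(F_r)\in\C^\kappa\otimes\mathcal F_N$, the vector $T^\dagger F$ is the orthogonal projection of $\Gamma^\dagger F$ onto $\C^\Sigma\otimes\mathcal F_{N-1}$. Gaussian integration by parts gives $\ip{\Gamma_{rx}P}{P'}=\kappa^{-1}\ip P{\partial_{rx}P'}$ for polynomials $P,P'$ without conjugates. Hence $(T^\dagger F)_x=\kappa^{-1}\sum_r\partial_{rx}F_r$, and
\[
\|\Gamma^\dagger F\|^2=\sum_{x,r,r'}\ip{\Gamma_{rx}F_{r'}}{\Gamma_{r'x}F_r}=\frac{|\Sigma|}\kappa\|F\|^2+\|T^\dagger F\|^2 .
\]
By Pythagoras' theorem, $\|\Gamma^\dagger F-T^\dagger F\|^2=|\Sigma|\,\|F\|^2/\kappa$. Thus $S^\dagger$ is within $o(1)$ of multiplication by $J^\dagger$.

Let $\mathsf n_x\ge0$ be the operator that multiplies each monomial by its degree in column $x$ of $\Gamma$. It is self-adjoint, because the monomials are orthogonal. We have $\mathsf n_xT=T(\mathsf n_x+\ket x\bra x)$. It follows that $T^\dagger T$ commutes with $\mathsf n_x+\ket x\bra x$, and that
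\begin{equation}\label{eq:count}
\mathsf n_xS=S(\mathsf n_x+\ket x\bra x).
\end{equation}
In particular, $S$ raises the total degree by one.

Define an \emph{ideal} process as follows. Start from the constant polynomial $1$, and apply $S$ to each of $N$ copies of $\iota_0$. Then run the estimator with the unitaries $\tilde V_j=I+S(W_j-I)S^\dagger$ in place of the $V_j$. For a controlled call, $W_j$ stands for its controlled version.

The vector $\dot\Psi$ is a sum of at most $Q$ terms, one for each differentiated call to $V_d$. In each term, replace the real operations by the ideal ones, starting with the earliest. The ideal operations keep the state polynomial of degree at most $N$, and all later operations have norm at most one. So each of the at most $N+dQ$ replacements costs $o(1)$. It remains to prove $\|\dot\Psi\|^2\le N2^{-m}$ for the ideal process.

\emph{Step 2: the terms are orthogonal.} Say that $F$ has height at most $h$ if $\mathsf n_xF=0$ for all words $x$ longer than $h$. The initial state has height one. If $F$ has height at most $h$, then \eqref{eq:count} shows that both the word register and the polynomial register of $S^\dagger F$ involve only words of length at most $h$. On short words, $W_j$ and $\dot W_d$ add at most one to the length. So a call, differentiated or not, raises the height by at most one. There are at most $dQ$ calls, so every call acts on short words.

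Consider two terms of $\dot\Psi$ at the later of their two differentiated calls, and let $F,F'$ be their inputs to that call. All subsequent operations are the same unitaries in both terms. Since $S^\dagger\tilde V_d=W_dS^\dagger$, the inner product of the two terms is $\ip{W_dS^\dagger F}{\dot W_dS^\dagger F'}$. This vanishes, because $\xi$ is orthogonal to the images of short words. Therefore
\[
\|\dot\Psi\|^2=\sum_q\|\Pi S^\dagger F^{(q)}\|^2 .
\]
Here $F^{(q)}$ is the unperturbed state before the $q$th call to $V_d$, and $\Pi$ projects onto $\ket{l_d,x_l}$ with the control, if any, switched on.

\emph{Step 3: the history $l$ stays rare.} If $x$ is a prefix of $x_l$ with $h$ fresh letters, put $w(x)=2^{h-m}$. For all other words, put $w(x)=0$. In particular, $w(x_l)=1$. Regard $w$ as a diagonal operator on the word register.

The compression of $W_j^\dagger wW_j$ to short words is diagonal, since their images have disjoint supports. Its entry at $\ket{b,x}$ is at most $w(x)$. Indeed, at most one one-letter extension of $x$ has positive weight. That weight is $2w(x)$ for a fresh letter, which is chosen with probability at most $1/2$, and it is $w(x)$ otherwise. For $x=x_l$ the entry is zero. Hence, on short words,
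\[
W_j^\dagger wW_j-w\le0\quad\text{for all }j,\qquad W_d^\dagger wW_d-w\le-\Pi .
\]
Let $\mathsf w=\sum_xw(x)\mathsf n_x\ge0$. By \eqref{eq:count}, $\mathsf w$ commutes with $SS^\dagger$, and
\[
\tilde V_j^\dagger\mathsf w\tilde V_j-\mathsf w=S(W_j^\dagger wW_j-w)S^\dagger .
\]
The estimator's own unitaries commute with $\mathsf w$. So the mean of $\mathsf w$ never increases, and it drops by at least $\|\Pi S^\dagger F^{(q)}\|^2$ at the $q$th call to $V_d$. By \eqref{eq:count}, its initial value is $N\braket{\iota_0|w|\iota_0}=N2^{-m}$. The drops sum to at most this value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Assume that $\eta$ is finite. For the circuit perturbed at $l$, let $\mu_l$ be the mean output given $v$ and $\Gamma$, and let $\Delta_l=\mu_l-D_v$. For fixed $l$ and $\Gamma$, the function $\beta\mapsto\Delta_l$ is an $L^2(v)$-valued trigonometric polynomial of degree at most $2Q$, with norm at most $\delta\sqrt d$.

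Bernstein's inequality \cite{zygmund} bounds the derivative of a trigonometric polynomial by its degree times its supremum. Applying it to linear functionals of $\Delta_l$ gives $\E_v\dot\Delta_l^2\le4Q^2\delta^2d$. Summing over $l$, we get $\E_v\max_l|\dot\Delta_l|\le2^{m/2}\,2Q\delta\sqrt d$.

For each $v$, choose $l\in\mathcal K$ to maximize $\ip vl$. This maximum is the sum of the absolute block sums of $v$, so its mean is at least $m\sqrt{2\lfloor d/m\rfloor/\pi}$. At $\beta=0$ the circuit does not depend on $l$, and $D_v=0$. Hence the measured observable $O$ satisfies $\E\|O\Psi\|^2\le\eta^2$.

Now average $\dot D_v=\dot\mu_l-\dot\Delta_l$ over $v$ and $\Gamma$. By \eqref{eq:cr}, \eqref{eq:signal}, Lemma \ref{lem:fisher} and the Cauchy--Schwarz inequality,
\[
2^{-m/2}\,m\sqrt{2\lfloor d/m\rfloor/\pi}\ \le\ 2\eta\sqrt{N2^{-m}+o(1)}+2^{m/2}\,2Q\delta\sqrt d .
\]
Let $\kappa\to\infty$ and rearrange. The unbiased case follows with $\delta=0$ and $m=d$.
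\end{proof}

\subsection{Matching forward circuits}
To match Theorem \ref{th:lower}, we use an LCU circuit \cite{lcu} whose index register is measured coherently. Wada et al.\ \cite{wada} study the variance saved by such coherence in general LCU estimation. For the biased case, we use the triangle wave that underlies the shift rules of \cite{theis,banchi}, with a cutoff that can lie far below the bandwidth.

\begin{theorem}\label{th:forward}
Consider forward estimators with $N=Q=1$.
\begin{enumerate}
\item[(a)] There is an unbiased one with $\lceil\log_2(d+1)\rceil$ index qubits and $\eta\le d/\sqrt{2\pi}+\sqrt d$.
\item[(b)] For $0<\delta\le1/8$, the infimum of $\eta^2$ over those with relative bias at most $\delta$ is $\Theta(d\min\{d,\log(1/\delta)\})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\chi=\sum_{a\ge1}c_a\psi(\theta+u_a)$ be a finite sum with nonzero coefficients. Put $\Lambda=\sum_a|c_a|$ and $\ket\zeta=\sum_a\sqrt{|c_a|/\Lambda}\ket a$. Prepare an index register in the state $\sqrt{1-p}\ket0+\sqrt p\ket\zeta$, where $0<p<1$. Run the PQC once, applying the shift $u_a$ and the phase $c_a/|c_a|$ under the control of $\ket a$. The components of the result along $\ket0$ and $\ket\zeta$ are $\sqrt{1-p}\,\psi$ and $\sqrt p\,\chi/\Lambda$. Measure
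\[
\frac{\Lambda}{2\sqrt{p(1-p)}}\big(i\ket\zeta\bra0-i\ket0\bra\zeta\big)\otimes H .
\]
The outcome has mean $\Im\braket{\psi|H|\chi}$ and second moment $\frac{\Lambda^2}{4p}+\frac{\|\chi\|^2}{4(1-p)}$. If $\E_v\Lambda^2\le\lambda_1^2$ and $\E_v\|\chi\|^2\le\lambda_2^2$, the choice $p=\lambda_1/(\lambda_1+\lambda_2)$ gives $\E\hat D_v^2\le(\lambda_1+\lambda_2)^2/4$.

For (a), take $c_j=iv_j$ and $u_j=\pi e_j$, omitting zero coordinates. By \eqref{eq:shift}, $\chi=G\psi$ and the estimator is unbiased. Further, $\E_v\|G\psi\|^2=d$ and $\E_v\|v\|_1^2\le2d^2/\pi+d$, which gives the claim.

For the upper bound in (b), let $\lambda=2\sqrt{d\ln(4/\delta)}$ and
\[
h(x)=\frac{8\lambda}{\pi^2}\sum_{a\ge0}\frac{(-1)^a}{(2a+1)^2}\sin\frac{(2a+1)\pi x}{2\lambda}.
\]
This triangle wave is $1$-Lipschitz and equals $x$ on $[-\lambda,\lambda]$. Its coefficients have absolute sum $\lambda$. For $x\sim\mathcal N(0,d)$,
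\[
\E(h(x)-x)^2\le4\,\E(|x|-\lambda)_+^2\le4d\,e^{-\lambda^2/2d}=\delta^2d/4 .
\]
So some partial sum $\tilde h$ satisfies $\E(\tilde h(x)-x)^2\le\delta^2d$.

Let $\psi_k=P_d^{k_d}\cdots P_1^{k_1}\psi$ and $\chi=\sum_k\tilde h(\ip vk)\psi_k$. By \eqref{eq:shift}, $\chi$ is a combination of states $\psi(\theta+tv)$ with $\Lambda\le\lambda$. Since $G\psi=\sum_k\ip vk\psi_k$, Lemma \ref{lem:signs} applied given the $|v_j|$ shows that $\E_v\|\chi-G\psi\|^2\le\delta^2d$. Hence the relative bias is at most $\delta$, and $\E_v\|\chi\|^2\le4d$. Using $\E_vD_v^2\le d$, we conclude that $\eta\le\lambda/2+2\sqrt d$. Together with (a), this proves the upper bound.

For the lower bound, apply Theorem \ref{th:lower} with $m=\min\{d,\lfloor\log_2(1/4\delta)\rfloor\}\ge1$. Since $\lfloor d/m\rfloor\ge d/2m$, we get $\eta\ge\sqrt{md/4\pi}-\sqrt d/4\ge0.03\sqrt{md}$.
\end{proof}

\section{Convergence of \texttt{SSD} with the \texttt{ESC}}\label{sec:ssd}
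\texttt{SSD} draws a fresh $v\sim\mathcal N(0,I)$ at each iteration and sets $\theta^{(t+1)}=\theta^{(t)}-\alpha\hat D_v\,v$. We obtain $\hat D_v$ from one shot of the \texttt{ESC} of Theorem \ref{th:echo}(b), and apply the standard descent argument \cite{ghadimi}.

\begin{theorem}\label{th:ssd}
Let $f$ be $L$-smooth with minimum $f^*$, and let $\alpha=\varepsilon^2/(CLd(d+2))$. If the number of iterations $T\ge1$ satisfies $T\ge2CLd(d+2)(f(\theta^{(0)})-f^*)/\varepsilon^4$, then $\min_{0\le t<T}\E\|\nabla f(\theta^{(t)})\|^2\le\varepsilon^2$.
\end{theorem}
\begin{proof}
Condition on $\theta^{(t)}$. Unbiasedness gives $\E[\hat D_vv]=\nabla f(\theta^{(t)})$. Theorem \ref{th:echo}(b), applied given the $|v_j|$, gives $\E\|\hat D_vv\|^2\le C\,\E\|v\|^4=Cd(d+2)$. By smoothness,
\[
\E f(\theta^{(t+1)})\le\E f(\theta^{(t)})-\alpha\,\E\|\nabla f(\theta^{(t)})\|^2+\alpha\varepsilon^2/2 .
\]
Sum over $t<T$ and divide by $\alpha T$.
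\end{proof}
\noindent This replaces the guarantee of $\Or(Ld^3/\varepsilon^4)$ shots in Section \ref{sec:motivation} by $\Or(Ld^2/\varepsilon^4)$. The new count equals, but does not beat, the standard guarantee for stochastic gradient descent with the PSR and for random coordinate descent \cite{rcd}.

\section{Conclusions}\label{sec:conclusions}
In the black-box model, an unbiased Gaussian shadow has optimal worst-case variance $(1+o(1))d^2/2\pi$ per execution with forward gates, and $\Theta(d)$ with one backward pass. Classical automatic differentiation obtains exact directional derivatives from a forward pass alone. For quantum circuits, an exact directional derivative with the optimal order of variance requires inverse gates.

The results are theoretical, and we report no experiments. The constant $C$ produced by our proof is very large. Even the explicit bound of Theorem \ref{th:echo}(a) improves on the \texttt{IPC}, per execution, only when $d$ exceeds about five thousand. The forward lower bound is a worst case over black-box circuits of unbounded width, and known structure in a circuit may allow better estimators. The best constant attainable with one backward pass remains open.

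\end{document}
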